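# A Trichotomy for Horn-ICE Learning of Invariants and Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when invariants and contracts can be learned from Horn implication counterexamples (Horn-ICE) in a number of rounds polynomial in their size. The classification covers every assertion language closed under conjunction and every fixed shape of verification conditions. Recursion-free conditions are always learnable. Piecewise linear conditions, which arise from loops and non-recursive calls, are learnable exactly when short formulas cannot order superpolynomially many states. All other conditions are learnable exactly when the language generates an abstract domain of polynomial height. In that last case, if any black-box algorithm converges polynomially, then so does Houdini. We also classify decision trees, give a decision-tree learner with a polynomial convergence guarantee, and determine the optimal worst-case exponent for each nesting depth.

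## 1 Introduction

Automated verification depends on finding inductive annotations, such as loop invariants, procedure contracts and rely-guarantee conditions. Black-box learning divides this task between a Learner, who proposes annotations, and a Teacher, who checks them and returns concrete counterexamples. Garg et al. [13] showed that the counterexamples must include implications, and introduced the ICE model. D'Souza, Ezudheen, Garg, Madhusudan and Neider [8] observed that modular proofs produce implications with several premises. They introduced the Horn-ICE model together with a decision-tree learner for it.

The appeal of this approach is that a complicated program may have a simple proof. One hopes that the number of rounds depends on the size of that proof and not on the program. The learner of [8] spends polynomial time in each round and converges in the limit, but has no such bound on its rounds.

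One learner does come with a general bound. Houdini [12], like other forms of black-box abstract interpretation [17], starts from the strongest conjunction and weakens it only when forced. It converges within the height of its abstract domain. This raises two questions. *When can annotations be learned in polynomially many rounds? When can learning do so while abstract interpretation cannot?*

We answer both for all languages closed under conjunction, and for decision trees. The shape of the verification conditions matters only through whether a clause can have zero, one, or at least two premises that are mutually recursive with its head.

Our results are these.

1. **A complete classification** (Theorem 1). With no recursive premise, every language is learnable. With one, the criterion is polynomial *ladder length*. With two, it is polynomial *height*. The lower bounds also hold for randomized algorithms with Hoare queries and bounded unrollings.
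2. **A new learner** (Theorems 3 and 4). It takes a vote on Horn clauses and solves the clauses that are almost unanimously accepted. It converges polynomially in every learnable case of the first two kinds, including domains of exponential height.
3. **Decision trees** (Theorems 5 and 6). We classify the base predicates that admit polynomial convergence. For piecewise linear conditions, the learner can then run in randomized polynomial time with a SAT oracle and conjecture small trees. If the predicates have growth exponent $\rho$ and the conditions have nesting depth $r$, the optimal worst-case exponent of the tree size is $\rho r+1$.

Three points fix the scope. We count rounds in terms of the size of the annotation and allow arbitrary programs; the hard programs are short in our main examples, but need not be for an arbitrary language. Conjectures need not belong to the target language. Upper bounds concern rounds alone unless a running time is stated.

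Section 2 explains the ideas on an example, and Section 3 states the classification. Section 4 proves the lower bounds and Section 5 presents the learner. Section 6 treats decision trees, and Section 7 applies the criteria to familiar languages.

### Related Work

The closest work is by Feldman, Immerman, Sagiv and Shoham [10]. For transition systems, they prove that inferring short CNF invariants, even monotone ones, takes exponentially many Hoare queries. They also show that implications are harder to learn from than labeled examples. Feldman et al. [11] obtain positive results under a "fence" condition relating the program to its invariant. These results concern particular languages and linear clauses. We give necessary and sufficient conditions for all conjunction-closed languages and all clause shapes.

Several ingredients are borrowed. Houdini's convergence as an ICE learner is from [13]. The adversary argument of Proposition 1 follows Angluin [1]. Our learner descends from the halving algorithm [15], and implementing such a learner by sampling with an NP oracle is due to Bshouty et al. [6]. Ladders, semi-ladders and co-matchings were used by Fabiański et al. [9] to analyze counterexample-driven graph algorithms, and the irredundancy step in Proposition 3 is essentially their Helly lemma. Height also appears as chain length in constraint acquisition [4]. The growth function of Section 6 is Bhaskar's dual thicket shatter function [5].

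The distinction between expansive and non-expansive recursion comes from formal language theory. Kafle, Gallagher and Ganty [14] use the related notion of tree dimension in Horn solving. General dimensions for arbitrary query protocols are also known [2]. They are defined through the possible answers of the teacher, whereas our criteria mention only the assertion language.

## 2 Overview

Regard the nonzero $n$-bit words as the nodes of a complete binary tree with root 1. An inner node $y$ has $\mathit{left}(y)=2y$ and $\mathit{right}(y)=2y+1$. At a leaf, both functions return 0. The following program depends on a hidden node $v$.

```
proc p() {
  if (*) return 0;
  a := p();  b := p();  y := *;
  assume y != 0 && y != v && a == left(y) && b == right(y);
  return y;
}
main() { assert p() != 1; }
```

The procedure returns a node only after obtaining both children, and it never returns $v$. A sufficient contract says that the result differs from every node on the path from 1 to $v$. This is a conjunction of at most $n$ disequalities.

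Yet the Teacher can refute a conjecture with a single clause $P(\mathit{left}(y))\wedge P(\mathit{right}(y))\to P(y)$, which reveals only that $y\ne v$. Every Learner therefore needs about $2^n$ rounds. We show that every conjunction-closed language of superpolynomial height contains either a large copy of this example or a long counting loop.

The two recursive calls are essential. To see how to succeed without them, consider all small annotations consistent with the sample so far. A majority vote on each data point is of little use. If $d$ receives 51% and $d'$ receives 49%, the counterexample $d\to d'$ may eliminate only 2% of the candidates, and the margin can be arbitrarily small.

Our Learner votes on *clauses* instead. It collects every possible clause that at most an $\varepsilon$ fraction of the candidates violate, and conjectures the least solution of these clauses. Any counterexample then eliminates more than an $\varepsilon$ fraction.

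The difficulty is that the collected clauses may be contradictory. In the example, the dissent accumulates over a binary tree, so $\varepsilon$ must be exponentially small. With only one recursive premise, dissent accumulates along paths. Our main combinatorial result says that slow accumulation along a path forces a long chain of short formulas, which would defeat every learner anyway.

## 3 Learnability with Horn Constraints

**Schemes.** A *scheme* $G$ consists of $m\ge1$ predicate symbols and finitely many rules $Q_1\wedge\dots\wedge Q_k\to P$. Here $k\ge0$, the $Q_i$ are symbols, and $P$ is a symbol or *false*. We assume that every symbol and rule occurs in some finite derivation tree of *false*, as for a reduced context-free grammar. The scheme is fixed, and constants may depend on it.

A symbol *feeds* the head of each rule in which it is a premise. The strongly connected components of this relation are called *components*; *false* forms its own. An occurrence of a premise is *recursive* if it lies in the component of the head. The scheme is

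- *recursion-free* if no rule has a recursive premise;
- *piecewise linear* if some rule has one, but no rule has two;
- *expansive* if some rule has at least two.

Loops and non-recursive calls give piecewise linear schemes, although their clauses may be nonlinear. The program in Section 2 has an expansive scheme, as do the rely-guarantee conditions in [8].

**Systems and annotations.** Let $X$ be a finite nonempty set of states. A *data point* $P(x)$ consists of a symbol and a state. A *ground clause* is obtained from a rule by attaching a state to each occurrence of a symbol. A *system* is any set of ground clauses, and represents the verification conditions of a program.

An *annotation* $I$ is a set of data points, and we write $I_P=\{x:P(x)\in I\}$. It *violates* a ground clause if it contains the premises and omits the head. Every annotation omits *false*. A *solution* of a system is an annotation that violates none of its clauses.

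**Assertion languages.** A *language* gives, for each $n\ge1$, a state set $X_n$ and families $L_n(1)\subseteq L_n(2)\subseteq\cdots$ of subsets of $X_n$. We require $X_n\in L_n(1)$ and $\log|L_n(s)|=O(ns)$. One should think of formulas with $s$ atoms, each written with $O(n)$ bits.

The language is *conjunction-closed* if $\varphi\in L_n(s)$ and $\psi\in L_n(t)$ imply $\varphi\cap\psi\in L_n(s+t)$. An annotation has *size $s$* if every $I_P$ belongs to $L_n(s)$. A function of $n$ and $s$ is *polynomial* if it is at most $c(ns)^a$ for constants $c$ and $a$.

**Learners and queries.** The Learner knows $G$, the language, $n$ and $s$. The Teacher holds a system $\Sigma$ with a solution of size $s$. In each round the Learner conjectures an annotation. Unless it is a solution, the Teacher returns any clause of $\Sigma$ that it violates. Let $R(n,s)$ be the least worst-case number of counterexamples over all deterministic Learners.

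Our lower bounds allow more. A *positive query of width $q\ge1$* is a family of sets, each containing at most $q$ ground clauses. The answer is a member of the family that is contained in $\Sigma$, or "none" if there is no such member. The query costs $q$. Horn-ICE conjectures, Hoare queries and relative induction checks have width 1. An unrolling with $q$ clause instances has width $q$. Procedures that inspect the text of the constraints are outside this model.

Let $R^*(n,s)$ be the least worst-case cost of a randomized algorithm that uses positive queries and outputs a solution with probability at least $2/3$. Clearly $R^*\le R+1$.

**Ladders.** A sequence $(x_1,\varphi_1),\dots,(x_N,\varphi_N)$ with $\varphi_i\in L_n(s)$ is a *semi-ladder* if each $\varphi_i$ contains $x_1,\dots,x_{i-1}$ and omits $x_i$. A semi-ladder is

- a *ladder* if each $\varphi_i$ also omits $x_{i+1},\dots,x_N$;
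- a *co-matching* if each $\varphi_i$ contains $x_{i+1},\dots,x_N$.

Write $h(n,s)$, $\ell(n,s)$ and $b(n,s)$ for the greatest lengths of a semi-ladder, a ladder and a co-matching, respectively.

The number $h(n,s)$ is the *height* of the abstract domain of all intersections of members of $L_n(s)$. Indeed, a semi-ladder gives the strictly increasing chain of sets $\bigcap_{j\ge i}\varphi_j$ for $1\le i\le N+1$. Conversely, at each step of a chain one can choose a new state and a conjunct of the smaller set that omits it.

**Theorem 1.** *Fix a scheme $G$ and a conjunction-closed language.*

1. *If $G$ is recursion-free, then $R$ is polynomial.*
2. *If $G$ is piecewise linear, then $R$ is polynomial if and only if $\ell$ is polynomial.*
3. *If $G$ is expansive, then $R$ is polynomial if and only if $h$ is polynomial. In that case Houdini converges polynomially.*

*The same statements hold for $R^*$.*

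*Proof.* Theorem 2 below gives necessity for $R^*$, and hence for $R$. Theorem 3 gives part 1, and together with Theorem 4 it gives sufficiency in part 2.

For sufficiency in part 3 we recall Houdini. It keeps a set $D_P$ of states for each symbol, initially empty, and conjectures
$$I_P=\bigcap\{\varphi\in L_n(s):D_P\subseteq\varphi\}.$$
Let $J$ be a solution of size $s$, and suppose inductively that $D_P\subseteq J_P$ for all $P$. Then $I\subseteq J$. The premises of a counterexample lie in $I$, so its head is a data point $P(x)\in J\setminus I$. Houdini adds $x$ to $D_P$. The states added to $D_P$, each paired with a conjunct that omitted it, form a semi-ladder. Therefore, for any language,
$$R(n,s)\le m\,h(n,s).\tag{1}$$
∎

## 4 Lower Bounds for Recursive Schemes

**Theorem 2.** *Suppose that $R^*$ is polynomial. If $G$ is not recursion-free, then $\ell$ is polynomial. If $G$ is expansive and the language is conjunction-closed, then $h$ is polynomial.*

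The proof uses three propositions.

**Proposition 1.** *Let $\Sigma$ be a system with no solution. Suppose it has distinct clauses $\kappa_1,\dots,\kappa_N$ such that every $\Sigma\setminus\{\kappa_i\}$ has a solution of size $s$. Then $N\le\frac32(R^*(n,s)+1)$.*

*Proof.* Order all sets of ground clauses, and let the oracle always return the first valid answer. Fix the coins of an optimal algorithm. Run it against $\Sigma$, aborting before its cost exceeds $R^*$. The answers mention at most $R^*$ clauses.

If $\kappa_i$ is not mentioned, the run against $\Sigma\setminus\{\kappa_i\}$ receives the same answers. It is therefore the same run, and is not aborted. Its output violates some clause of $\Sigma$, so it solves $\Sigma\setminus\{\kappa_i\}$ for at most one $i$. Each choice of coins thus succeeds on at most $R^*+1$ of the $N$ systems. Averaging gives $2N/3\le R^*+1$. ∎

**Proposition 2.**

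1. *If $G$ is not recursion-free, then $\ell(n,s)\le2R^*(n,s)+3$.*
2. *If $G$ is expansive, the language is conjunction-closed, and $N=b(n,s)\ge2$, then $N\le2R^*(n,s\lceil\log_2N\rceil)+3$.*

*Proof.* Fix a rule $\tau$ with head $P$ and a recursive premise; for part 2, choose one with two recursive premises. Given states $z$ and $x_{\rm bad}$, let $\Sigma_0$ consist of the following clauses.

- For each rule whose head is not *false*, take the instance with $z$ everywhere.
- For each such rule, each premise position and each state $x$, take the instance with $x$ at that premise and at the head, and $z$ elsewhere.
- Choose a rule with head *false* and a premise reachable from $P$ by zero or more feeding steps. Take the instance with $x_{\rm bad}$ at that premise and $z$ elsewhere.

Since $G$ is reduced, every solution $I$ of $\Sigma_0$ contains $Q(z)$ for every symbol $Q$. Hence $I_Q\subseteq I_{Q'}$ whenever $Q$ feeds a symbol $Q'$. All symbols in the component of $P$ therefore receive the same set, which contains $z$ and omits $x_{\rm bad}$. Conversely, if $\varphi$ contains $z$ and omits $x_{\rm bad}$, then assigning $\varphi$ to every symbol solves $\Sigma_0$.

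Write $[x\vdash y]$ or $[x,x'\vdash y]$ for the instance of $\tau$ with the indicated states at the chosen recursive premises, $y$ at the head, and $z$ elsewhere.

For part 1, take a ladder of length $N\ge2$. Put $z=x_1$ and $x_{\rm bad}=x_N$, and add to $\Sigma_0$ the clauses $\kappa_i=[x_{i-1}\vdash x_i]$ for $2\le i\le N$. The resulting system has no solution. Assigning $\varphi_i$ to every symbol violates only $\kappa_i$. Proposition 1, applied to these $N-1$ clauses, gives the bound.

For part 2, take a co-matching of length $N$. Put $z=x_N$ and $x_{\rm bad}=x_1$, and read $x_i$ as $z$ for $i>N$. Add to $\Sigma_0$ the clauses
$$\kappa_v=[x_{2v},x_{2v+1}\vdash x_v],\qquad1\le v<N.$$
By downward induction on $v$, a solution would contain $P(x_1)$. So there is none.

Let $\psi_v$ be the intersection of the $\varphi_u$ for $u$ on the path $v,\lfloor v/2\rfloor,\dots,1$. It has size $s\lceil\log_2N\rceil$, and among $x_1,\dots,x_N$ it omits exactly the states on this path. Every node of the path other than $v$ has a child on the path. Hence assigning $\psi_v$ to every symbol violates only $\kappa_v$, and Proposition 1 applies again. ∎

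**Proposition 3.** *In a conjunction-closed language, if $h(n,s)\ge1$, then $h(n,s)\le\ell(n,s\cdot b(n,s))$.*

*Proof.* Given a semi-ladder, put $\psi_i=\bigcap_{j\ge i}\varphi_j$. This set contains $x_1,\dots,x_{i-1}$ and omits $x_i,\dots,x_N$. Choose a minimal subfamily of $\{\varphi_j:j\ge i\}$ with intersection $\psi_i$. By minimality, each member omits a state that all other members contain. The subfamily thus gives a co-matching and has at most $b(n,s)$ members. So the pairs $(x_i,\psi_i)$ form a ladder in $L_n(s\cdot b(n,s))$. ∎

*Proof (of Theorem 2).* The first claim is Proposition 2(1). For the second, the sets in a co-matching are distinct, so $\log b(n,s)=O(ns)$ whenever $b(n,s)\ge2$. Proposition 2(2) then gives $b(n,s)\le2R^*(n,O(ns^2))+3$, and $b$ is polynomial. Since $\ell$ is also polynomial, Proposition 3 shows that $h$ is polynomial. ∎

## 5 Algorithm for Non-Expansive Schemes

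Throughout this section $G$ is not expansive.

**Nesting depth.** Assign to each component $S$ the least integer $r(S)\ge0$ such that the following hold for every rule with head in $S$. Here $r(Q)$ denotes the value of the component of $Q$.

- If the rule has no recursive premise, then $r(S)\ge r(Q)$ for each premise $Q$.
- If it has a recursive premise, then $r(S)\ge1$, and $r(S)\ge1+r(Q)$ for each other premise $Q$.

The *nesting depth* of $G$ is $r=r(\mathit{false})$. It measures how deeply loops are nested through calls, and is 0 exactly for recursion-free schemes.

**Walks.** An *$\eta$-walk* is a sequence $d_0,\dots,d_t$ of data points together with a distribution $\mu$ on annotations of size $s$, such that:

- every annotation in the support of $\mu$ contains $d_0$ and omits $d_t$;
- $\Pr_{J\sim\mu}[d_{i-1}\in J,\ d_i\notin J]\le\eta$ for every $i$.

Write $f_\mu(d)=\Pr_{J\sim\mu}[d\notin J]$. Along a walk, $f_\mu$ goes from 0 to 1 and increases by at most $\eta$ in each step. Conditioning on an event of probability $p$ multiplies the step bound by at most $1/p$.

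We call $\lambda\ge1$ a *walk bound* for $(n,s)$ if there is no $\eta$-walk with $\eta<1/\lambda$. In that case, any distribution on annotations of size $s$ and any sequence with step probabilities at most $\eta$ satisfy
$$\Pr[d_0\in J,\ d_t\notin J]\le\lambda\eta.\tag{2}$$
Indeed, if this event has probability $p>0$, conditioning on it gives an $(\eta/p)$-walk.

**The learning algorithm.** The *dissent* of a ground clause under $\mu$ is the probability that $J\sim\mu$ violates it. Let $C(\mu,\varepsilon)$ be the set of all ground clauses of $G$ with dissent at most $\varepsilon$. These clauses need not belong to the Teacher's system.

> **Algorithm 1** (Consensus-Horn, with parameter $\varepsilon$)
>
> 1. Let $V$ be the set of all annotations of size $s$.
> 2. Let $\mu$ be uniform on $V$. Conjecture the least solution of $C(\mu,\varepsilon)$.
> 3. If the Teacher accepts, stop. Otherwise remove from $V$ the annotations that violate the counterexample, and return to step 2.

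**Theorem 3.** *If $\lambda$ is a walk bound, then Algorithm 1 with a suitable $\varepsilon$ receives $O(ns\,\lambda^r)$ counterexamples. If $r=0$, it receives $O(ns)$, with no assumption on walks.*

The main point is that step 2 can always be carried out.

**Proposition 4.** *There is a constant $c_G$ such that, for $\varepsilon=1/(c_G\lambda^r)$ and every distribution $\mu$ on annotations of size $s$, the system $C(\mu,\varepsilon)$ has a solution.*

*Proof.* Let $k$ bound the number of premises of a rule, and write $f=f_\mu$. By induction over the components, we find constants $c_S$ such that
$$f(d)\le c_S\lambda^{r(S)}\varepsilon$$
for every $d$ over $S$ that is derivable from $C(\mu,\varepsilon)$. This includes $d=\mathit{false}$. Let $c\ge1$ bound the constants of the earlier components.

In a derivation tree of $d$, follow recursive premises from the root for as long as possible. This gives a sequence $d=d_t,\dots,d_0$, where $d_0$ is derived by a rule with no recursive premise. An annotation that omits $d_0$ either violates that clause or omits one of its premises. Hence
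$$f(d_0)\le(1+kc)\lambda^{r(S)}\varepsilon.$$

Suppose $t\ge1$, so that $r(S)\ge1$. Since $G$ is not expansive, the clause deriving $d_i$ has $d_{i-1}$ as its only recursive premise. Its other premises lie in earlier components of depth at most $r(S)-1$. Therefore
$$\Pr[d_{i-1}\in J,\ d_i\notin J]\le(1+kc)\lambda^{r(S)-1}\varepsilon.$$
By (2), $f(d)\le2(1+kc)\lambda^{r(S)}\varepsilon$. We can take $c_S=2(1+kc)$.

Set $c_G=2c_{\{\mathit{false}\}}$. Since $f(\mathit{false})=1$, *false* is not derivable. The derivable data points therefore form the least solution. ∎

*Proof (of Theorem 3).* Take $\varepsilon$ from Proposition 4, whose proof does not use (2) when $r=0$. The conjecture satisfies $C(\mu,\varepsilon)$, so each counterexample removes more than an $\varepsilon$ fraction of $V$. A solution of size $s$ is never removed. Initially $\ln|V|=O(ns)$, so there are $O(ns/\varepsilon)$ counterexamples. ∎

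**From walks to ladders.** A ladder gives a walk in which each annotation changes its value once. In a general walk, annotations may change value many times and at unrelated places. Conjunction lets us recover a ladder nevertheless.

**Theorem 4.** *A conjunction-closed language with polynomial $\ell$ has a polynomial walk bound.*

The construction below multiplies the length of a ladder by $w$ at each stage, while adding at most $2w$ conjuncts.

**Proposition 5.** *Let $w\ge1$ and $j\ge0$ be integers, and put $\eta_j=32^{-j}w^{-j(j+1)/2}$. Every $\eta_j$-walk, with distribution $\mu$, contains data points $y_1,\dots,y_N$, with $N=w^j$ and not necessarily in walk order, such that:*

1. *for each $i$, some intersection of at most $2wj+1$ members of the support of $\mu$ contains $y_1,\dots,y_{i-1}$ and omits $y_i,\dots,y_N$;*
2. *a single member of the support omits all of $y_1,\dots,y_N$.*

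*Proof.* For $j=0$, take the last point of the walk and any member of the support. Assume the claim for $j$, and consider an $\eta$-walk with $\eta=\eta_{j+1}$. Put $\delta=1/(8w^{j+1})$, so that $4\eta=\eta_j\delta\le\delta$.

*Step 1: pass to a suffix.* Let $p$ be the last index with $f_\mu(d_p)\le1/2$. Let $\mu'$ be $\mu$ conditioned on $d_p\in J$. The suffix $W=(d_p,\dots,d_t)$ is a $2\eta$-walk under $\mu'$. Every point of $W$ other than $d_p$ has $f_\mu>1/2$.

*Step 2: construct $2w$ blocks.* We build sequences $Y_1,\dots,Y_{2w}$, each of length $w^j$. Let $E_u$ be the event that $J$ contains all points of $Y_1,\dots,Y_{u-1}$. We maintain
$$\mu'(E_u)\ge\Bigl(1-\frac1{4w}\Bigr)^{u-1}\ge\frac12.$$
Let $\mu_u$ be $\mu'$ conditioned on $E_u$. Then $W$ is a $4\eta$-walk under $\mu_u$.

Let $d_e$ be the first point of $W$ with $f_{\mu_u}\ge\delta$. All of $d_p,\dots,d_e$ have $f_{\mu_u}\le\delta+4\eta\le2\delta$. Conditioning $\mu_u$ on $d_e\notin J$ makes this prefix a walk with step bound $4\eta/\delta=\eta_j$. The induction hypothesis supplies a sequence $Y_u$ in the prefix, the intersections for it, and an annotation $\chi_u$ omitting all of $Y_u$. All annotations involved lie in the support of $\mu_u$, so they contain all earlier blocks.

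Under $\mu_u$, the probability of omitting some point of $Y_u$ is at most $2\delta w^j=1/(4w)$. This gives the required bound for $E_{u+1}$.

*Step 3: concatenate the blocks.* For $y\in Y_u$, let $\psi_y$ be its intersection within that block. The annotation
$$\psi_y\cap\chi_{u+1}\cap\dots\cap\chi_{2w}$$
contains all earlier blocks, agrees with $\psi_y$ on $Y_u$, and omits all later blocks. It uses at most $2w(j+1)+1$ members of the support of $\mu$. So $Y_1\cdots Y_{2w}$ has property 1 and length $2w^{j+1}$.

*Step 4: restore property 2.* Each $\chi_u$ contains $d_p$ and omits $Y_u$, so no chosen point equals $d_p$. All chosen points therefore have $f_\mu>1/2$. By averaging, some member of the support of $\mu$ omits at least half of them. Keep $w^{j+1}$ points that it omits. Property 1 passes to subsequences. ∎

*Proof (of Theorem 4).* Suppose $\ell(n,s)\le c(ns)^a$ with $a$ a positive integer, and put $j=a+1$. If an $\eta_j$-walk exists, apply Proposition 5 and keep the points with the most frequent predicate symbol. They give a ladder of length at least $w^j/m$ in $L_n((2wj+1)s)$. Hence
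$$w^{a+1}\le mc\bigl((2a+3)\,nsw\bigr)^a.$$
This fails for $w=\lfloor mc((2a+3)ns)^a\rfloor+1$. For that $w$, the polynomial $1/\eta_j$ is a walk bound. ∎

## 6 Decision Trees

Fix sets of $2^{O(n)}$ base predicates on $X_n$. In this section $L_n(s)$ consists of the sets defined by decision trees with at most $s$ inner nodes. Conjunction can multiply tree sizes, so Theorem 1 does not apply directly.

A *cell* is a maximal set of states that agree on all base predicates. The *growth function* $g(n,d)$ is the greatest number of nonempty leaves in a decision tree of depth at most $d$.

**Theorem 5.** *For decision trees, $R$ is always polynomial if $G$ is recursion-free. If $G$ is piecewise linear, it is polynomial if and only if $g$ is polynomial. If $G$ is expansive, it is polynomial if and only if the number of cells is polynomial in $n$. The same holds for $R^*$.*

Thus, on expansive schemes, decision trees are polynomially learnable only when one could afford to label every cell separately. On piecewise linear schemes much more is possible.

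**Theorem 6.** *Let $G$ be piecewise linear with nesting depth $r$. Suppose $g(n,d)\le\gamma d^\rho$ for all $d\ge1$, where $\rho\ge1$ is a fixed integer and $\gamma=\gamma(n)\ge1$.*

1. *For every fixed $\alpha>0$, we have $R(n,s)=O\bigl(ns\,(\gamma s^\rho)^{r+\alpha}\bigr)$.*
2. *Suppose also that $\gamma$ is polynomial, and that states and predicates are $O(n)$-bit strings with polynomial-time evaluation. Then a randomized polynomial-time Learner with an NP oracle finds a solution with probability at least $2/3$. Its conjectures are decision trees of polynomial size.*
3. *For all $\rho,r\ge1$ there are a scheme of nesting depth $r$ and base predicates with $\gamma=2^\rho$ such that $R(n,s)\ge\lfloor s/\rho\rfloor^{\rho r+1}$ for some $n=O(\log s)$.*

In the setting of part 3, the optimal number of rounds is therefore $s^{\rho r+1+o(1)}$. The upper bound rests on a sharper analysis of walks.

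**Proposition 6.** *Let $K,j\ge1$ be integers and $M=\lceil32K^2\ln(4K^j)\rceil$. If there is an $\eta$-walk with $\eta\le1/(2(2K)^j)$, then $K^j\le m\,g(n,jMs)$.*

*Proof.* We first construct a complete $K$-ary tree of depth $j$ whose leaves are labeled by points among $d_1,\dots,d_t$. Each inner node $v$ will carry a distribution $\mu_v$ such that $f_{\mu_v}$ differs by at least $1/(4K)$ on any two labels below different children of $v$.

At depth 0, use the label $d_t$. At positive depth we have $\eta\le1/(4K)$. Give the root the distribution $\mu$ of the walk. For $1\le i\le K$, let $e_i$ be the first index with $f_\mu\ge(2i-1)/(2K)$. Let $p_i$ be the last index before $e_i$ with $f_\mu\le(2i-2)/(2K)$. At indices $p_i+1,\dots,e_i$, the values of $f_\mu$ lie in
$$\Bigl(\frac{2i-2}{2K},\ \frac{2i-1}{2K}+\frac1{4K}\Bigr].$$
These intervals are $1/(4K)$ apart.

The event that $J$ contains $d_{p_i}$ and omits $d_{e_i}$ has probability at least $1/(2K)$. Conditioning on it makes $d_{p_i},\dots,d_{e_i}$ a $2K\eta$-walk. We build the $i$-th subtree recursively from this walk.

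Next draw $M$ annotations independently from each $\mu_v$. By Hoeffding's inequality, the empirical value of $f_{\mu_v}$ at a given label errs by $1/(8K)$ or more with probability at most
$$2e^{-M/(32K^2)}\le\frac1{2K^j}.$$
So for each $v$ we can fix a sample with smaller error on all $K^j$ labels. Any two labels below different children of $v$ are then distinguished by an annotation in this sample.

Some symbol $P$ occurs in at least $K^j/m$ labels. Consider the decision tree that evaluates $J_P$ for each of the $M$ annotations $J$ sampled at the root. For a label $P(x)$, the outcomes on $x$ determine the child below which it lies. Continue in the same way at that child. The resulting decision tree has depth at most $jMs$, and sends the labels with symbol $P$ to different leaves. ∎

*Proof (of Theorem 6).*

*Part 1.* Fix $j>3\rho$. Then $M=O(K^3)$, and the conclusion of Proposition 6 implies $K^{j-3\rho}\le c\gamma s^\rho$ for a constant $c$. Take the least $K$ for which this fails. We obtain the walk bound
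$$\lambda=2(2K)^j=O\bigl((\gamma s^\rho)^{j/(j-3\rho)}\bigr).$$
Choose $j$ so that $rj/(j-3\rho)\le r+\alpha$, and apply Theorem 3.

*Part 2.* Take $\varepsilon$ from Proposition 4. By part 1, $1/\varepsilon$ is polynomial. Let $V$ be the set of descriptions of size-$s$ annotations consistent with the counterexamples so far. Membership in $V$ is decidable in polynomial time. We use the theorem of Bellare, Goldreich and Petrank [3]: a uniformly random witness of an NP relation can be generated in probabilistic polynomial time with an NP oracle, with exponentially small probability of failure.

In each round, draw $M'$ members of $V$, and let $\hat\mu$ be their empirical distribution. Conjecture the least solution of $C(\hat\mu,\varepsilon)$, which exists by Proposition 4.

By the Chernoff bound, a clause violated by at most an $\varepsilon/2$ fraction of $V$ falls outside $C(\hat\mu,\varepsilon)$ with probability at most $e^{-M'\varepsilon/6}$. There are $2^{O(n)}$ ground clauses. For a polynomial $M'$, therefore, with high probability every counterexample removes more than an $\varepsilon/2$ fraction of $V$. The process then ends within $O(ns/\varepsilon)$ rounds.

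To compute the conjecture, build a tree that tests each of the at most $mM's$ predicates in the sample. Use the NP oracle to skip tests that do not split the current node. The tree has at most $g(n,mM's)$ leaves. The empirical dissent of a clause depends only on its rule and the leaves containing its states. Thus $C(\hat\mu,\varepsilon)$ reduces to a propositional Horn formula of polynomial size, with one variable for each symbol and leaf. Its least solution, computable in linear time [7], labels the leaves for each symbol.

*Part 3.* Let states be $\rho$-tuples of $n$-bit words, and let each base predicate equate one coordinate with a constant. Delete from a decision tree all tests that do not split their node. A path then has at most $\rho$ positive answers, and their positions determine the leaf. Hence $g(n,d)\le(d+1)^\rho\le2^\rho d^\rho$.

Use the scheme of nesting depth $r$ with rules
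$$\mathit{true}\to P_j\ \ (0\le j\le r),\qquad P_j\wedge P_{j-1}\to P_j\ \ (1\le j\le r),\qquad P_r\to\mathit{false}.$$
We may assume $w=\lfloor s/\rho\rfloor\ge1$. Put $B=w^\rho$, write $[B]=\{1,\dots,B\}$, and take the least $n$ with $2^n>rwB^r$.

For each sequence $u$ over $[B]$ of length less than $r$, choose a set $U_u$ of $w$ nonzero words, with these sets pairwise disjoint. List $U_u\times[w]^{\rho-1}$ lexicographically as the *chain* $x_{u,1},\dots,x_{u,B}$. Let $z$ be the zero tuple, and put $x_{u,0}=z$.

Let $\Sigma_0$ contain the facts $P_j(z)$ for $j\ge1$ and the clause $P_r(x_{\emptyset,B})\to\mathit{false}$. For $j\ge2$, $|u|=r-j$ and $i\in[B]$, it also contains
$$P_j(x_{u,i-1})\wedge P_{j-1}(x_{ui,B})\to P_j(x_{u,i}).$$
For $e=ui\in[B]^r$ and a state $y$, define the clause
$$\kappa(e,y):\quad P_1(x_{u,i-1})\wedge P_0(y)\to P_1(x_{u,i}).$$

The Teacher keeps a set $Z_e$ for each $e$, initially empty. If a conjecture $I$ violates a clause of $\Sigma_0$, the Teacher returns it. Otherwise there is an $e=ui$ such that $I$ contains $P_1(x_{u,i-1})$ and omits $P_1(x_{u,i})$; if there were none, induction on $j$ would put $P_r(x_{\emptyset,B})$ in $I$. The Teacher then picks a state $y$ not picked before.

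- If $P_0(y)\notin I$, it returns the fact $P_0(y)$.
- If $P_0(y)\in I$, it returns $\kappa(e,y)$ and adds $y$ to $Z_e$.

After $wB^r$ answers, some $e=(i_r,\dots,i_1)$ has $|Z_e|\le w$. It remains to give a solution $J$ of size $s$ for $\Sigma_0$ together with all answers.

Let $J_{P_0}$ be the complement of $Z_e$, which needs at most $w$ tests. For $j\ge1$, put $u=(i_r,\dots,i_{j+1})$. Let $J_{P_j}$ omit $x_{u,i}$ for $i\ge i_j$, and contain $z$ and all other chain states. A lexicographic comparison with $x_{u,i_j}$ achieves this with at most $w$ tests per coordinate. It rejects on each larger value in that coordinate's range, continues on the equal value, and accepts otherwise. If all coordinates are equal, it rejects.

The annotation $J$ satisfies the facts and the clause with head *false*. Consider any other clause whose head $P_j(x_{u,i})$ is omitted. If $i>i_j$, its first premise is omitted. If $i=i_j$, its second premise is omitted. So $J$ is a solution, and $R(n,s)\ge wB^r=w^{\rho r+1}$. ∎

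*Proof (of Theorem 5).* Sufficiency in the first two cases follows from Theorems 3 and 6. In the third it follows from (1), because the states of a semi-ladder lie in distinct cells.

For necessity, first observe that $g(n,s)\le\ell(n,s)$. Given a tree of depth at most $s$, list its nonempty leaves from left to right and choose $x_i$ in the $i$-th. Let $\varphi_i$ be the set of states that end to the left of this leaf. The at most $s$ tests on the path to the leaf decide $\varphi_i$, so the pairs $(x_i,\varphi_i)$ form a ladder. By Theorem 2, if $R^*$ is polynomial and $G$ is not recursion-free, then $g$ is polynomial.

Suppose moreover that $G$ is expansive. Conjunctions of at most $s$ base predicates or their negations form a conjunction-closed sublanguage of the trees of size $s$. By Theorem 2, its height $H(n)$ at size 1 is polynomial. Grow a tree by splitting leaves nontrivially until every leaf is a cell. Each path gives a strictly decreasing chain of conjunctions, so the depth is at most $H(n)$. The number of cells is therefore at most $g(n,H(n))$, which is polynomial. ∎

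## 7 Evaluation of Common Languages

The table shows whether polynomially many rounds suffice. For recursion-free schemes they always do.

| Language | Piecewise linear | Expansive |
|---|---|---|
| Conjunctions over polynomially many predicates | yes | yes |
| Conjunctions of affine equations on $\mathbb F_2^n$ | yes | yes |
| The same, with disequalities $x\ne c$ for $c\in\mathbb F_2^n$ | yes | no |
| Decision trees over affine equations on $\mathbb F_{2^n}^{\rho}$, with $\rho$ fixed | yes | no |
| Intervals or octagons with $n$-bit constants; CNF on $n$ variables | no | no |

**Polynomial height.** In the first row, the height is at most the number of predicates. In the second, it is $n+1$. Theorem 1 still leaves room for polynomial and practical improvements over Houdini, such as those of Sorcar [16].

**Short ladders and exponential height.** In the third row, the disequalities form a co-matching of length $2^n$. To bound ladders, note that each $\varphi_i$ is an affine subspace, possibly empty, with at most $s$ states removed. One of $x_i,\dots,x_{i+s}$ therefore lies outside the affine hull of $x_1,\dots,x_{i-1}$. The hull grows at most $n+1$ times, so $\ell(n,s)<(n+2)(s+1)$.

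In the fourth row there are $2^{n\rho}$ cells. A positive answer to a splitting test lowers the affine dimension of the current set, so $g(n,d)\le(d+1)^\rho$. In these two rows, learning converges polynomially on piecewise linear schemes although the abstract domain has exponential height. On expansive schemes, no algorithm using positive queries does.

**Long ladders.** The sets $x\le c$ form a ladder of length $2^n-1$. Each is an interval, and each is a CNF with at most $n$ clauses. For CNF, the resulting exponential bound agrees with [10]. It also applies to the octagonal decision trees used in [8], when constants are written in binary. A polynomial convergence guarantee for that template must therefore restrict the programs, bound the magnitude of the constants, or use information that positive queries do not provide.
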